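# Localization softens the spectral edge of directed random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metz and Neri found that the eigenvectors at the spectral boundary of a weighted directed random graph localize below a critical mean degree $c_{\rm b}$. We show that this transition can be read off the eigenvalue density. We consider independent in- and outdegrees with mean $c>1$ and a finite moment of order above one, and nonzero weights with all moments finite. Let $N$ be the mass of the regularized spectral distribution in an edge layer of relative area $\varepsilon$. Then $N/\varepsilon$ has a positive limit exactly when the predicted left and right inverse participation ratios are finite, and we express the limit through them. Just below $c_{\rm b}$, for finite degree variances and nonlattice weights, $N$ obeys a power law whose exponent and amplitude we determine. The exponent diverges at a second mean degree $c_{\rm f}$. Below $c_{\rm f}$, $\ln N$ is asymptotic to an explicit multiple of $-\varepsilon^{-1/2}$. If the weights have a bounded density and the degrees have a Poisson component, as Poisson, exponential and Borel degrees do, these laws hold for the limiting distribution of the actual eigenvalues.

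***Introduction.*** When a large network is pushed past its stability threshold, the number of growing modes is set by the density of eigenvalues near the rim of its spectrum. For non-Hermitian random matrices this density usually ends with a jump. Examples are the circular law, dense matrices whose entries have comparable variances [2], and random regular digraphs [3].

Less is known for sparse graphs with fluctuating degrees or weights. The cavity method gives equations for the density [4], and closed forms exist at high connectivity [5]. For unweighted directed Erdős–Rényi graphs, Sah, Sahasrabudhe and Sawhney proved that a limiting law exists [6]. Coste and Zhu proved that its support reaches the predicted radius, without estimating the mass near that radius [7].

The eigenvectors at the rim were studied by Metz and Neri [1]. They found that the inverse participation ratio (IPR) diverges when the degree variance is infinite, or when the mean degree falls below a value that depends only on the weights. Their formula for the radius of the spectrum is smooth across this transition.

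Does the eigenvalue density detect the transition? Hermitian systems suggest that it should not, since their averaged density of states neither vanishes nor diverges at a mobility edge [8]. In this Letter we show that, in the ensemble defined below, the density loses its jump precisely at the localization transition. We also determine the edge laws that replace the jump.

***Model set-up.*** Each of $n$ vertices receives independent numbers $K^{\rm in}$ and $K^{\rm out}$ of inward and outward stubs. Stubs are matched uniformly, and the surplus on the longer side is discarded. Edges carry independent copies of a real weight $J$, and $A_{ij}$ is the total weight of the edges from $i$ to $j$. We assume throughout that:

- both degrees have mean $c>1$ and a finite moment of some order larger than one;
- $J\neq0$ almost surely, and all positive moments of $|J|$ are finite.

Reference [1] conditions on equal stub totals and on the graph being simple. For finite degree variances this changes neither the local limit of the graph nor the distribution $\rho$ defined below.

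Brackets denote expectations. With $w=J^2/\langle J^2\rangle$, set
$$
m(s)=c^{1-s}\langle w^s\rangle,\qquad c_{\rm b}=\langle w^2\rangle,\qquad c_{\rm f}=e^{\langle w\ln w\rangle},\qquad b=\frac{\langle K(K-1)\rangle}{c^2},\tag{1}
$$
where $b$ and $K$ carry the label in or out. We have $m(1)=1$, $m(2)=c_{\rm b}/c$ and $m'(1)=\ln(c_{\rm f}/c)$. Moreover $1<c_{\rm f}<c_{\rm b}$ unless $|J|$ is constant.

***Spectra of infinitely large matrices.*** The regularized spectral distribution is $\rho=(4\pi)^{-1}\nabla^2U$, where
$$
U=\lim_{\eta\downarrow0}U_\eta,\qquad U_\eta(z)=\lim_{n\to\infty}\frac1n\ln\det\big[(\mathbf A-z)^*(\mathbf A-z)+\eta^2\big].\tag{2}
$$
It is the distribution computed by the cavity method, also known as the Brown measure of the limiting tree. It describes the actual eigenvalues of unweighted regular and Erdős–Rényi digraphs [3, 6, 7]. We need the following counterpart for weighted graphs.

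**Proposition 1.** *Suppose that $J$ has a bounded density, and that each degree is the sum of a Poisson variable of positive mean and an independent nonnegative integer. Then the empirical eigenvalue distribution of $\mathbf A$ converges weakly to $\rho$ in probability.*

The exponential law is compound Poisson, and so is the Borel law after subtracting one. Both have jumps of size one. The proposition therefore covers the degree and weight laws in Figs. 1 and 2 of Ref. [1].

To describe the edge we define
$$
r_*^2=c\langle J^2\rangle\min_{0<s\le1}m(s)^{1/s},\qquad N=\rho(\{|\lambda|>r\}),\qquad \varepsilon=\ln\frac{r_*^2}{r^2}.\tag{3}
$$
For $c\ge c_{\rm f}$, the radius $r_*$ is the boundary $\sqrt{c\langle J^2\rangle}$ of Ref. [1]. For $c<c_{\rm f}$ it is smaller. All asymptotic statements refer to $\varepsilon\downarrow0$, and the proofs are in the Supplemental Material.

***The jump of the density.*** The annulus $r<|\lambda|\le r_*$ has area asymptotic to $\pi r_*^2\varepsilon$. Hence $N/\varepsilon$ measures the density at the edge in units of the circular law.

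**Theorem 1.** *We have $N=0$ for $r\ge r_*$. With the convention $1/\infty=0$,*
$$
h:=\lim_{\varepsilon\downarrow0}\frac N\varepsilon=\frac{(1-c_{\rm b}/c)_+}{b_{\rm in}\,b_{\rm out}}.\tag{4}
$$

Equation (9) of Ref. [1] assigns the IPR $\mathcal I_R=2b_{\rm out}/(1-c_{\rm b}/c)_+$ to the right eigenvector of a nonreal boundary eigenvalue. The left value $\mathcal I_L$ has $b_{\rm in}$ in place of $b_{\rm out}$. Thus $h>0$ if and only if both are finite, and
$$
h=\frac{2}{b_{\rm in}\,\mathcal I_R}=\frac{2}{b_{\rm out}\,\mathcal I_L}.\tag{5}
$$
For Poisson degrees, the product of the edge density and the IPR is exactly two. An analogous formula for dense matrices expresses the jump through the Perron vectors of the variance profile [2].

For unweighted regular graphs, Eq. (4) gives $c/(c-1)$, in agreement with the oriented Kesten–McKay law. When in- and outdegrees have the same law, $h$ tends to $1$, $1/4$ and $0$ as $c\to\infty$ for Poisson, exponential and Borel degrees. It therefore separates the three universality classes of Ref. [1].

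***The soft edge.*** For $c_{\rm f}<c\le c_{\rm b}$, let $\kappa\in(1,2]$ solve $m(\kappa)=1$. Let $W\ge0$ be the mean-one solution of the first equation below, and define $D$ by the second:
$$
W\overset d=\sum_{j=1}^{K}\frac{w_jW_j}{c},\qquad D=\Big\langle\Big(\sum_{j=1}^K\frac{w_jW_j}c\Big)^{\kappa}-\sum_{j=1}^K\Big(\frac{w_jW_j}c\Big)^{\kappa}\Big\rangle.\tag{6}
$$
Both carry the label in or out, and $0<D<\infty$.

**Theorem 2.** *In (a) and (b), assume that both degree variances are finite and that $\ln|J|$ is not supported on an arithmetic progression.*

*(a) If $c_{\rm f}<c<c_{\rm b}$, then*
$$
N\sim\left[\frac{m'(\kappa)\,\sin\big(\pi(\kappa-1)\big)}{\pi D_{\rm in}D_{\rm out}}\;\varepsilon\right]^{1/(\kappa-1)}.\tag{7}
$$

*(b) If $c=c_{\rm b}$, then*
$$
N\sim\frac{m'(2)}{b_{\rm in}b_{\rm out}}\;\frac{\varepsilon}{\ln(1/\varepsilon)}.\tag{8}
$$

*(c) Suppose that one degree satisfies $\mathbb P(K>k)=k^{-\gamma+o(1)}$ with $1<\gamma<2$, that the other has finite moments of all orders below $\gamma$, and that $m(\gamma)\le1$. Then $N=\varepsilon^{1/(\gamma-1)+o(1)}$.*

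Parts (a) and (c) correspond to the two localization mechanisms of Ref. [1]. The exponent in (a) depends on the degrees only through $c$. It also has a meaning for eigenvectors. A Gaussian variable multiplied by $\sqrt{W_{\rm out}}$ solves the boundary eigenvector equation of Ref. [1], and its moments first diverge at order $2\kappa$.

Anomalous exponents of this type are known for other nonlinear random recursions [9]. Here two coupled fields cut off each other's tails. We obtain the amplitude from an exact identity, Eq. (S12), which tests one field against a random series built from the other.

***The frozen edge.*** As $c\downarrow c_{\rm f}$, the exponent in Eq. (7) diverges. Below $c_{\rm f}$, the minimum in Eq. (3) is attained at a unique $s_*<1$, as in the freezing of directed polymers on trees [10]. Put $\sigma^2=(\ln m)''(s_*)$.

**Theorem 3.** *If $1<c<c_{\rm f}$, then*
$$
\ln N\sim-\pi\sigma\sqrt{\frac{s_*}{2\varepsilon}}.\tag{9}
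$$

In this phase the constant, too, depends on the degrees only through $c$. The singularity is of Brunet–Derrida type, and our use of sine test functions follows the analysis of fronts and killed branching random walks [11]. Similar singularities occur in disordered superconductors and in the percolation of averages [12].

| | $c>c_{\rm b}$ | $c=c_{\rm b}$ | $c_{\rm f}<c<c_{\rm b}$ | $1<c<c_{\rm f}$ |
|---|---|---|---|---|
| IPR of Ref. [1] | finite | $\infty$ | $\infty$ | $\infty$ |
| Order of $N$ | $\varepsilon$ | $\varepsilon/\ln(1/\varepsilon)$ | $\varepsilon^{1/(\kappa-1)}$ | $e^{-\Theta(\varepsilon^{-1/2})}$ |

*Table I. Edge laws for finite degree variances and nonlattice weights. Centered Gaussian weights give $c_{\rm b}=3$ and $c_{\rm f}\approx2.074$, and $N$ is of order $\varepsilon^2$ at $c=8/\pi$.*

***Conclusions.*** The localization threshold of Ref. [1] is also a transition of the spectral distribution, from a sharp edge to a soft one. The localized phase has a second transition at $c_{\rm f}$, which the IPR formula does not show.

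The results have three limits. They concern the mass of thin annuli, and not a pointwise density. At the single value $c=c_{\rm f}$ we prove only $N=o(\varepsilon)$. Finally, the IPRs in Eq. (5) are the values computed in Ref. [1]; we make no claim about eigenvectors of finite matrices.

### References

[1] F. L. Metz and I. Neri, Phys. Rev. Lett. **126**, 040604 (2021); arXiv:2007.13672.

[2] J. Alt, L. Erdős and T. Krüger, Ann. Appl. Probab. **28**, 148 (2018).

[3] Y. He and J. Huang, arXiv:2609.05297.

[4] T. Rogers and I. Pérez Castillo, Phys. Rev. E **79**, 012101 (2009); F. L. Metz, I. Neri and T. Rogers, J. Phys. A **52**, 434003 (2019).

[5] J. W. Baron, arXiv:2206.13436.

[6] A. Sah, J. Sahasrabudhe and M. Sawhney, arXiv:2310.17635.

[7] S. Coste and Y. Zhu, arXiv:2609.18369.

[8] F. Wegner, Z. Phys. B **44**, 9 (1981).

[9] B. Derrida and H. J. Hilhorst, J. Phys. A **16**, 2641 (1983); Y. Hu and Z. Shi, Probab. Theory Relat. Fields **138**, 521 (2007).

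[10] B. Derrida and H. Spohn, J. Stat. Phys. **51**, 817 (1988).

[11] É. Brunet and B. Derrida, Phys. Rev. E **56**, 2597 (1997); N. Gantert, Y. Hu and Z. Shi, Ann. Inst. H. Poincaré Probab. Stat. **47**, 111 (2011); J. Bérard and J.-B. Gouéré, Electron. J. Probab. **16**, 396 (2011).

[12] M. V. Feigel'man, L. B. Ioffe and M. Mézard, Phys. Rev. B **82**, 184534 (2010); J. Ding and S. Goswami, Electron. J. Probab. **20** (2015).

[13] D. Aldous and R. Lyons, Electron. J. Probab. **12**, 1454 (2007).

[14] C. M. Goldie, Ann. Appl. Probab. **1**, 126 (1991), Theorem 4.1; H. Kesten, Acta Math. **131**, 207 (1973).

[15] Y. Guivarc'h, Ann. Inst. H. Poincaré Probab. Stat. **26**, 261 (1990); Q. Liu, Stochastic Process. Appl. **86**, 263 (2000).

[16] R. Lyons, in *Classical and Modern Branching Processes* (Springer, 1997), p. 217.

[17] C. Bordenave and D. Chafaï, Probab. Surv. **9**, 1 (2012), Lemma 4.3.

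[18] M. Ajtai, J. Komlós and E. Szemerédi, Combinatorica **1**, 1 (1981).

---

# Supplemental Material

## S1. Introduction

Section S2 sets up the cavity equations. Section S3 treats $c>c_{\rm f}$, Sec. S4 treats $c\le c_{\rm f}$, and Sec. S5 proves Proposition 1.

We rescale the weights so that $c\langle J^2\rangle=1$, and write $a=J^2$ and $\tau=|z|^2=r^2$. Then $m(s)=c\langle a^s\rangle$. We fix $p\in(1,2]$ such that both degrees lie in $L^p$. The excess degree $\hat K$ has the law $\mathbb P(\hat K=k)=(k+1)\mathbb P(K=k+1)/c$. It has a finite moment of order $p-1$, and $\mathbb P(\hat K\ge1)>0$ because $c>1$.

The function $\chi(y)=y/(1+y)$ is increasing, concave and subadditive, and $\chi(y)\le y^s$ for $0\le s\le1$. Constants $C$ may change from line to line. They are uniform for $\eta\le1$ and for $\tau$ near the value under study. "By symmetry" refers to reversing all edges.

## S2. The cavity equations

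### A. The mass outside a circle

The graph converges locally to the unimodular Galton–Watson tree with the given degrees. The matrix
$$
\mathbf H=\begin{pmatrix}0&\mathbf A-z\\(\mathbf A-z)^*&0\end{pmatrix}
$$
converges locally to a symmetric operator on the doubled tree. This operator is essentially self-adjoint, because its closure is affiliated with the finite von Neumann algebra of a unimodular network [13, Sec. 5]. Hence local resolvent entries converge, and the singular values of $\mathbf A-z$ have a limit law $\nu_z$. The singular values of $\mathbf A$ sum to at most $\sum_e|J_e|=O(n)$, so $U_\eta=\int\ln(s^2+\eta^2)\,d\nu_z(s)$.

Removing the root leaves independent branches. Schur's formula, as in [7, Proposition 5], gives the root block of $(\mathbf H-i\eta)^{-1}$ as
$$
\begin{pmatrix}-iS&-z\\-\bar z&-iT\end{pmatrix}^{-1}=\frac1{\tau+ST}\begin{pmatrix}iT&-z\\-\bar z&iS\end{pmatrix}.
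$$
Applying the same formula to the branches gives
$$
S=\eta+\sum_{j\le K^{\rm out}}a_jv_j,\quad T=\eta+\sum_{j\le K^{\rm in}}a_ju_j,\quad v\overset d=\frac S{\tau+S\hat T},\quad u\overset d=\frac T{\tau+T\hat S}.\tag{S1}
$$
Here $\hat S,\hat T$ are the same sums with excess degrees, and $0<u,v\le1/\eta$. The four variables $S,T,\hat S,\hat T$ are taken to be independent. The off-diagonal and diagonal entries yield
$$
\tau\partial_\tau U_\eta=1-N_\eta,\qquad N_\eta=\langle\chi(ST/\tau)\rangle,\tag{S2}
$$
$$
\mu:=\int\frac{\eta^2\,d\nu_z(s)}{s^2+\eta^2}=\Big\langle\frac{\eta T}{\tau+ST}\Big\rangle=\Big\langle\frac{\eta S}{\tau+ST}\Big\rangle.\tag{S3}
$$

By (S2), $U_\eta-\ln\tau$ is decreasing in $\tau$, and it vanishes at infinity. Thus $U\ge\ln\tau$, so $\nu_z$ has no atom at zero and $\mu\to0$ as $\eta\to0$. The functions $U_\eta$ are radial and subharmonic, hence convex in $\ln\tau$. It follows that $N_\eta\to N$ for all but countably many $\tau$.

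If $\tau>r_*^2$, choose $s\in(0,1]$ with $m(s)<\tau^s$. Then $\langle S^s\rangle\le\eta^s+m(s)\tau^{-s}\langle S^s\rangle$, so $S\to0$, and likewise $T\to0$. This proves the first assertion of Theorem 1.

Since $N$ is monotone, it suffices to prove the asymptotic formulas along nonexceptional values $\tau=r_*^2e^{-\varepsilon}$. In Secs. S3 and S4 we choose $\eta=\eta(\varepsilon)\le1$ so small that
$$
\mu+|N_\eta-N|\le e^{-1/\varepsilon}.\tag{S4}
$$

### B. Two transforms

For $t>0$ put $f(t)=\langle\chi(tS)\rangle$ and $g(t)=\langle\chi(T/t)\rangle$. The function $f$ increases from $0$ to $1$, and $f(t)/t$ decreases. Symmetry exchanges $f(t)$ and $g(1/t)$.

By subadditivity, $f(t)$ is comparable to $\chi(\eta t)+\langle\chi(tav)\rangle$. Given $\hat K^{\rm out}$, the mean of $\chi(t\hat S)$ is therefore at most $\min\{1,C(1+\hat K^{\rm out})f(t)\}$. Consequently
$$
f/C\le\langle\chi(t\hat S)\rangle\le Cf^{p-1},\qquad g/C\le\langle\chi(\hat T/t)\rangle\le Cg^{p-1}.\tag{S5}
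$$
Splitting the numerator of $\chi(tS)$ into its summands and using (S1) gives
$$
f(t)=e(t)+c\Big\langle\frac{taS}{(1+t\hat S)(\tau+S\hat T)+taS}\Big\rangle,\tag{S6}
$$
where $e(t)=\langle\eta t/(1+tS)\rangle\le\min(1,\eta t)$. The fraction is at most $\chi(taS/\tau)$. It is at least this quantity divided by $(1+t\hat S)(1+\hat T/(at))$. With (S5) we obtain
$$
f(t)\ge c\Big\langle\big[1-C(1+1/a)(f(t)+g(t))^{p-1}\big]_+\,f(at/\tau)\Big\rangle.\tag{S7}
$$

**Lemma 1.** *There are $f_0\in(0,1/4)$ and $\beta>0$ such that, if $f,g\le f_0$ on $[t,t']$, then*
$$
f(t)\le C(t/t')^\beta f(t'),\qquad g(t')\le C(t/t')^\beta g(t).
$$

*Proof.* Choose $a_0\in(0,1)$ with $c\,\mathbb P(a\ge a_0\tau)$ uniformly larger than one. If $f_0$ is small, (S7) gives $f(y)\ge(1+1/C)f(a_0y)$ for $y\in[t,t']$. Iterate this inequality, and use symmetry for $g$. ∎

Define
$$
t_+=f^{-1}(f_0),\qquad t_-=\min\{t_+,g^{-1}(f_0)\},\qquad L=\ln(t_+/t_-).
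$$
Since $g(t_-)\ge f_0$, each of $T$ and $\hat T$ exceeds $t_-/C$ with probability at least $1/C$. If $\eta t_+\le f_0/2$, then $c\langle\chi(t_+av)\rangle\ge f_0/2$, and hence
$$
\mathbb P\big(K^{\rm out}\ge2,\ t_+a_1v_1\ge1/C,\ t_+a_2v_2\ge1/C\big)\ge1/C.\tag{S8}
$$

## S3. The edge for $c>c_{\rm f}$

### A. Normalized fields

Set
$$
X=\frac S{\langle S\rangle},\quad Y=\frac T{\langle T\rangle},\quad \hat Y=\frac{\hat T}{\langle T\rangle},\quad x=\frac{\langle S\rangle\langle T\rangle}\tau,\quad \theta=\frac\eta{\langle S\rangle}.
$$
Equation (S1) becomes
$$
X\overset d=\theta+\sum_{j\le K^{\rm out}}\xi_j,\qquad \xi=\frac{aZ}\tau,\qquad Z=\frac X{1+xX\hat Y}.\tag{S9}
$$
Taking means gives
$$
\delta:=\langle X-Z\rangle=\langle X\chi(xX\hat Y)\rangle=1-\tau+\tau\theta.\tag{S10}
$$
These identities hold for every $c$. For the rest of this section $c>c_{\rm f}$, so $\tau=e^{-\varepsilon}$. We decrease $p$, if necessary, so that $m(p)<1$.

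**Lemma 2.** *As $\varepsilon\downarrow0$, the variables $X,Y$ are bounded in $L^p$ and converge in law to $W_{\rm out},W_{\rm in}$. Moreover $\theta=o(\varepsilon)$, $\delta\sim\varepsilon$, $\varepsilon\le Cx^{p-1}$, $x\to0$ and $N\sim x$.*

*Proof.* Represent $X$ by the sum in (S9). Use $X^p=\theta X^{p-1}+\sum_j\xi_jX^{p-1}$ and $X^{p-1}\le\xi_j^{p-1}+(X-\xi_j)^{p-1}$. Jensen's inequality, conditionally on the degree, gives
$$
\langle X^p\rangle\le\tau^{-p}m(p)\langle X^p\rangle+\langle(1+K^{\rm out})^p\rangle.
$$
The left side is finite because $v\le1/\eta$, so it is bounded. The same holds for $Y$. In particular, $X$ and $Y$ exceed $1/2$ with probability at least $1/C$.

Jensen's inequality also gives $\langle\hat Y^{p-1}\rangle\le\langle(1+\hat K^{\rm in})^{p-1}\rangle<\infty$. Thus (S10) implies $1-\tau\le Cx^{p-1}$. By (S3) and convexity in $X$,
$$
\mu=\theta\Big\langle\frac{xY}{1+xXY}\Big\rangle\ge\theta\langle\chi(xY)\rangle.\tag{S11}
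$$
The last average is at least $\min(x,1)/C$. By (S4), $\theta=o(\varepsilon)$ and $\delta\sim\varepsilon$. By symmetry, $\eta/\langle T\rangle\to0$ as well.

The summands of $\hat Y$ have means tending to $1/c$ and bounded $L^p$ norms, so $\mathbb P(\hat Y\ge1/C)\ge1/C$. Therefore $\delta\to0$ forces $x\to0$. Uniform integrability now gives $N_\eta/x=\langle XY/(1+xXY)\rangle\to1$.

Since $\langle X-Z\rangle\to0$, every limit of $X$ is a mean-one $L^p$ solution of Eq. (6). Iterating that equation $k$ times writes such a solution as the total weight of generation $k$ plus a conditionally centered sum. By the von Bahr–Esseen inequality, this sum has $p$-th moment $O(m(p)^k)$. The solution is therefore unique. ∎

### B. The jump and power-law degrees

By Lemma 2, $\varepsilon/N\sim\langle X^2\hat Y/(1+xX\hat Y)\rangle$. The variable $\hat Y$ converges in law to
$$
\hat W=\sum_{j\le\hat K^{\rm in}}a_jW_{{\rm in},j},
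$$
whose mean is $b_{\rm in}$. Fatou's lemma gives $\liminf\varepsilon/N\ge b_{\rm in}\langle W_{\rm out}^2\rangle$. Since $\langle W_{\rm out}^2\rangle=m(2)\langle W_{\rm out}^2\rangle+b_{\rm out}$, this lower bound is at least $b_{\rm in}b_{\rm out}/(1-m(2))_+$.

If the last expression is finite, then $\langle\hat Y\rangle\to b_{\rm in}$ and
$$
\langle X^2\rangle\le\tau^{-2}m(2)\langle X^2\rangle+b_{\rm out}+2\theta.
$$
This gives the matching upper bound, and proves Theorem 1 for $c>c_{\rm f}$.

For Theorem 2(c), Lemma 2 applies with every $p\in(1,\gamma)$, so $\varepsilon\le x^{\gamma-1+o(1)}$. By symmetry we may assume that the outdegree has the prescribed tail. Given $K^{\rm out}=k$, the sum $\sum_j\xi_j$ has mean $k(1-\theta)/c$ and $L^p$ norm at most $Ck$. It therefore exceeds $k/C$ with probability at least $1/C$. Equation (S10) gives
$$
\delta\ge\frac{\mathbb P(K^{\rm out}>1/x)}{Cx}=x^{\gamma-1+o(1)},
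$$
which completes the proof.

### C. An exact identity

Let $\phi_t(y)=y\chi(ty)$. With $X$ represented by the sum in (S9), define
$$
\ell(t)=\langle\phi_t(X)\rangle,\qquad\Delta(t)=\Big\langle\phi_t(X)-\sum_j\phi_t(\xi_j)\Big\rangle.
$$
Let $\tilde a$ have the size-biased law of $a$, so that $\langle\tilde a^s\rangle=m(1+s)$. Direct substitution shows that
$$
\phi_t(ay)=a\phi_{at}(y),\qquad \phi_t(Z)=\phi_{t+x\hat Y}(X)-(X-Z).
$$
Hence
$$
\tau\ell(t)=\langle\ell(\tilde at/\tau+x\hat Y)\rangle-\delta+\tau\Delta(t).
$$

We now choose a random $t$ whose law is invariant under $t\mapsto\tilde at/\tau+x\hat Y$. With independent copies of $\tilde a$ and $\hat Y$, set
$$
\Pi=\sum_{k\ge0}\tau^{-k}\,\tilde a_1\cdots\tilde a_k\,\hat Y_k.
$$
Since $m(p)<1$, we have $\langle\Pi^{p-1}\rangle\le C$. Averaging over $t=x\Pi$ yields
$$
\delta=(1-\tau)\langle\ell(x\Pi)\rangle+\tau\langle\Delta(x\Pi)\rangle.\tag{S12}
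$$
As $\ell(t)\le Ct^{p-1}$, the first term on the right is $o(\varepsilon)$. We conclude that
$$
\varepsilon\sim\langle\Delta(x\Pi)\rangle.\tag{S13}
$$

### D. The exponent and the amplitude

Assume the hypotheses of Theorem 2(a) or (b). Define $\Delta_0$ like $\Delta$, but with $\theta=0$ and $\xi_j=a_jW_{{\rm out},j}$. Put
$$
\Pi_0=\sum_{k\ge0}\tilde a_1\cdots\tilde a_k\hat W_k,\qquad\Sigma=\sum_{k\ge0}\tilde a_1\cdots\tilde a_k.
$$

*The tail of $\Pi_0$.* We use the Kesten–Goldie theorem [14]. Suppose that $M>0$, $Q\ge0$, $s>0$ and $\langle M^s\rangle=1$. Suppose also that $\langle M^s\ln^+M\rangle$ and $\langle Q^s\rangle$ are finite, and that $\ln M$ is nonarithmetic. Then $R\overset d=Q+MR$ has a unique solution in law, and
$$
y^s\,\mathbb P(R>y)\to\frac{\langle(Q+MR)^s-(MR)^s\rangle}{s\langle M^s\ln M\rangle}.
$$

Take $M=\tilde a$, $Q=\hat W$ and $s=\kappa-1$, so that $R=\Pi_0$. Size-biasing Eq. (6), as in [15], shows that the size-biased version of $W_{\rm in}$ solves the same equation. It also identifies the numerator with $D_{\rm in}$, which is therefore positive and at most $\langle\hat W^{\kappa-1}\rangle$. Thus
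$$
\mathbb P(\Pi_0>y)\sim\frac{D_{\rm in}}{(\kappa-1)m'(\kappa)}\,y^{1-\kappa}.\tag{S14}
$$
Taking $Q=1$ instead shows that $G(y)=\langle\min(1,y\Sigma)\rangle$ is, for small $y$, of order $y^{\kappa-1}$ if $\kappa<2$ and of order $y\ln(1/y)$ if $\kappa=2$.

*Replacing $\Delta$.* Put $\psi(y)=y/(1+ty)$, so that $\partial_t\phi_t=\psi^2$. From $\max_j\psi(\xi_j)\le\psi(X)\le\theta+\sum_j\psi(\xi_j)$ we get
$$
0\le\Delta(t)\le\theta+c/t,\qquad\Big|\psi(X)^2-\sum_j\psi(\xi_j)^2\Big|\le X^2-\sum_j\xi_j^2.
$$
The last variable converges in law, and its mean converges to the mean $b_{\rm out}$ of its limit. It is thus uniformly integrable. Hence $\Delta'\to\Delta_0'$ uniformly on compact subsets of $[0,\infty)$, and $|\Delta_0'|\le\Delta_0'(0)=b_{\rm out}$. Uniformly in $t$ and $t'$, it follows that
$$
|\Delta(t)-\Delta_0(t)|\le o(1)\min(1,t),\qquad|\Delta_0(t)-\Delta_0(t')|\le C\min(1,|t-t'|).\tag{S15}
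$$

*Replacing $\Pi$.* The laws and the means of $\hat Y$ converge to those of $\hat W$. We may therefore couple $\hat Y_k$ with $\hat W_k$ so that
$$
\zeta:=\max_{k\le\varepsilon^{-1/2}}\langle|\tau^{-k}\hat Y_k-\hat W_k|\rangle\to0.
$$
The terms with $k>\varepsilon^{-1/2}$ in either series have a sum whose moment of order $p-1$ is at most $Ce^{-\varepsilon^{-1/2}/C}$. This is $o(x)$ by Lemma 2. Jensen's inequality, conditionally on the $\tilde a_k$, gives
$$
\langle\min(1,x|\Pi-\Pi_0|)\rangle\le G(\zeta x)+o(x)=o(G(x)),
$$
and likewise $\langle\min(1,x\Pi_0)\rangle\le CG(x)$. By (S15),
$$
\langle\Delta(x\Pi)\rangle=\langle\Delta_0(x\Pi_0)\rangle+o(G(x)).
$$

*Evaluation.* The function $\Delta_0$ is continuous and at most $C\min(1,t)$. For $\kappa<2$, Eqs. (S13) and (S14) therefore give
$$
\varepsilon\sim\frac{D_{\rm in}}{m'(\kappa)}\,x^{\kappa-1}\int_0^\infty\Delta_0(t)\,t^{-\kappa}dt.
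$$
Since $\int_0^\infty\phi_t(y)t^{-\kappa}dt=\pi y^\kappa/\sin(\pi(\kappa-1))$, the integral equals $\pi D_{\rm out}/\sin(\pi(\kappa-1))$. With $N\sim x$, this is Eq. (7).

For $\kappa=2$ we have $D_{\rm in}=b_{\rm in}$ and $\Delta_0(t)\sim b_{\rm out}t$ at zero. Thus $\varepsilon\sim b_{\rm in}b_{\rm out}\,x\ln(1/x)/m'(2)$, which is Eq. (8). ∎

## S4. The edge for $c\le c_{\rm f}$

In parts A–C we assume $c<c_{\rm f}$, and set
$$
\omega=\sqrt{2s_*\varepsilon}/\sigma,\qquad k=\varepsilon^{-1/3},\qquad B=\varepsilon^{-1/4}.
$$
We shall prove that $L\sim\pi/\omega$ and $\ln N\sim-s_*L$, which together give Eq. (9).

### A. Upper bound on $L$

Let $F(y)=f(e^y)$ and $I=[\ln t_-+k,\ \ln t_+-k]$, which may be empty. By Lemma 1, $f+g\le Ce^{-\beta k}$ at $t=e^y$ for $y\in I$. Since $B=o(k)$, Eq. (S7) gives $F>\mathcal PF$ on $I$, where
$$
\mathcal PF(y)=(1-\varepsilon^2)\,c\,\big\langle F(y+\ln(a/\tau))\,\mathbf 1_{|\ln(a/\tau)|\le B}\big\rangle.
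$$

The function $\ln[m(s)r_*^{-2s}]$ has a double zero at $s_*$. Consider $m(s)\tau^{-s}$ and the factor by which $\mathcal P$ multiplies $e^{sy}$. For complex $s$ with $|s-s_*|\le2\omega$, both equal
$$
1+s_*\varepsilon+\tfrac12\sigma^2(s-s_*)^2+o(\varepsilon),
$$
because the truncation error is $O(e^{-B/C})$. By Rouché's theorem they take the value one at points $s_0+i\omega_0$ and $s_1+i\omega_1$, respectively. Both points are $s_*+i\omega+o(\omega)$.

On any interval $(y_0,y_0+\pi/\omega_1)$, let $\varphi(y)=e^{s_1y}\sin(\omega_1(y-y_0))$, and set $\varphi=0$ elsewhere. The sine is negative within distance $B$ outside this interval, so $\mathcal P\varphi\ge\varphi$ on it. Thus *no $y\in I$ with $\varphi(y)>0$ minimizes $F/\varphi$ on $[y-B,y+B]$.* Indeed, such a point would satisfy $\mathcal PF(y)\ge F(y)$.

In particular $I$ cannot contain the support of $\varphi$, and so
$$
L\le2k+\pi/\omega_1=(1+o(1))\pi/\omega.\tag{S16}
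$$

The same observation controls $E(y)=e^{-s_1y}F(y)$, whose logarithm is 1-Lipschitz. Take $y<y'$ in $I$, both at distance at least one from its ends, and put $y_0=y-1$. The minimum of $F/\varphi$ on $(y_0,y']$ must lie within $B$ of $y'$. Hence $E(y)\ge e^{-B}\sin(\omega_1)E(y')$. The mirror argument treats $y>y'$, and extending to $[\ln t_-,\ln t_+]$ costs a factor $e^{O(k)}$. We obtain
$$
f(t)=(t/t_+)^{s_*}e^{o(1/\omega)}\quad\text{uniformly on }[t_-,t_+].\tag{S17}
$$

### B. Lower bound on $L$

We first check that $\eta$ is negligible. The independent events $S\le1/t_+$ and $T\ge t_-/C$ have probability at least $1/C$. Equation (S3) then gives $\eta t_-\le C\mu$. By (S4) and (S16),
$$
\eta t_+\le e^{-1/(2\varepsilon)}.\tag{S18}
$$

Define $\Gamma(t)=c\langle f(at/\tau)\rangle+e(t)-f(t)$. By (S6), $0\le\Gamma\le Cf$. We claim that, for a fixed constant $C_1$,
$$
\Gamma(t)\ge\frac{f(t)}{C_1}\quad(t\ge t_+),\qquad\Gamma(t)\ge\frac{f(t)}{C_1}-C\frac t{t_-}f(t_-)\quad(t\le t_-).\tag{S19}
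$$

For the first bound, $v\le S/\tau$ gives
$$
\Gamma(t)\ge\Big\langle\sum_j\chi(ta_jv_j)-\chi\Big(t\sum_ja_jv_j\Big)\Big\rangle.
$$
The integrand is nonnegative, and it is at least $1/C$ on the event in (S8). For the second bound, write $\Gamma/c$ as the mean difference between $\chi(taS/\tau)$ and the fraction in (S6). Keep only the event $\hat T\ge t_-/C$. On it the fraction is at most $Ca(t/t_-)\chi(t_-S)$, while $\langle f(at/\tau)\rangle\ge f(t)/C$. This proves (S19).

For $0<\operatorname{Re}s<1$, let
$$
\mathcal M(s)=\int_0^\infty f(t)t^{-s-1}dt=\frac{\pi\langle S^s\rangle}{\sin\pi s}.
$$
For $s$ near $s_*$, the definition of $\Gamma$ gives
$$
\int_0^\infty\Gamma(t)t^{-s-1}dt=[m(s)\tau^{-s}-1]\mathcal M(s)+O(\eta^{\operatorname{Re}s}).\tag{S20}
$$
The error comes from $e(t)$ and is nonnegative for real $s$.

Fix $\beta_1>0$ so small that, for small $\varepsilon$, the interval $|s-s_*|\le2\beta_1$ lies in $(0,1)$ and $m(s)\tau^{-s}-1\le1/(2C_1)$ on it. Let $Q(s)$ be the maximum of $f(t)t^{-s}$ on $[t_-,t_+]$. Insert (S19) into (S20), and absorb the multiple of $\mathcal M(s)$. On this interval we obtain
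$$
Q(s)\le\mathcal M(s)\le C(1+L)Q(s),\tag{S21}
$$
where the lower bound uses only the monotonicity of $f$.

Now consider the positive measure $\Gamma(t)t^{-s_0-1}dt$. It has three properties.

1. Its mass is at least $s_0\varepsilon Q(s_0)$. This follows from (S20), since $m(s_0)\tau^{-s_0}\ge e^{s_0\varepsilon}$.
2. Its mass outside $[t_-e^{-k},t_+e^k]$ is at most $C(1+L)e^{-\beta_1k}Q(s_0)$. This follows from $\Gamma\le Cf$ and (S21) at $s_0\pm\beta_1$.
3. The integral of $t^{-i\omega_0}$ against it is $O(\eta^{s_0})$, by (S20) at $s_0+i\omega_0$. By (S18) this is $o(\varepsilon Q(s_0))$.

After normalization, we have a probability measure in $\ln t$ that gives mass $1-o(1)$ to an interval of length $L+2k$. Its Fourier transform at $\omega_0$ tends to zero. This is impossible if $\omega_0(L+2k)$ stays below a constant smaller than $\pi$, since the phases would then lie in an arc shorter than a half-circle. Together with (S16), this proves $L\sim\pi/\omega$.

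### C. The spectral mass

By (S17),
$$
N_\eta=\langle f(T/\tau)\rangle\ge f(t_-)/C=e^{-s_*L+o(L)}.
$$
Conversely, (S17) and (S21) give $\langle S^{s_*}\rangle\le t_+^{-s_*}e^{o(L)}$. Since $L>0$, we have $g(t_-)=f_0$, and symmetry gives $\langle T^{s_*}\rangle\le t_-^{s_*}e^{o(L)}$. Therefore
$$
N_\eta\le\tau^{-s_*}\langle S^{s_*}\rangle\langle T^{s_*}\rangle\le e^{-s_*L+o(L)}.
$$
With (S4), this proves Theorem 3, and hence Theorem 1 for $c<c_{\rm f}$. ∎

### D. The case $c=c_{\rm f}$

Suppose that $N/\varepsilon$ is bounded below by a positive number along a sequence. Use the notation of (S9)–(S11), which hold for every $c$, and put $t_1=\tau/\langle S\rangle$. Concavity in $X$ gives $N_\eta\le\langle\chi(xY)\rangle=g(t_1)$. By (S11), $\theta\le\mu/N_\eta=o(\varepsilon)$, so $\delta\sim\varepsilon$.

Every limit of $X$ is thus an integrable solution of Eq. (6). A nonzero integrable solution would make the additive martingale of the weighted branching process uniformly integrable. By Biggins' theorem [16], that requires $m'(1)<0$. Hence $X\to0$ in probability.

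It follows that $f(t_1)\to0$, and that $\langle X\mathbf 1_{X\ge R}\rangle\to1$ for every fixed $R>1$. Equations (S5) and (S10) then give $g(t_1/R)\le C\varepsilon$ for small $\varepsilon$, with $C$ independent of $R$. Lemma 1 on $[t_1/R,t_1]$ yields
$$
N_\eta\le g(t_1)\le CR^{-\beta}\varepsilon.
$$
For large $R$ this is a contradiction. The proof of Theorem 1 is complete. ∎

## S5. Convergence of the eigenvalue distribution

Fix $z\ne0$ and put $\mathbf M=\mathbf A-z$. By Girko's lemma [17], convergence of the singular value laws and uniform integrability of the logarithm, in probability for almost every $z$, imply Proposition 1. In view of Sec. S2, it suffices to prove that $n^{-1}\ln|\det\mathbf M|^2\to U(z)$ in probability.

The upper bound follows from Eq. (2). For the lower bound we hold back a few edges and use them to join paths into cycles. This is the sprinkling method of Ref. [18]. Reserved randomness is also used, in a different way, in Ref. [6].

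### A. Continuity under thinning

Keep each edge with probability $q$. The local limit has binomially thinned degrees, and we call its potential $U^q$. In this subsection all cavity variables refer to the thinned tree. The constants of Sec. S2 B are uniform for $q$ near one.

**Lemma 3.** *For $q$ near one, $U^q\ge U-C(1-q)$.*

*Proof.* In the local limit, inserting an edge multiplies $|\det(\mathbf H-i\eta)|$ by $1+auv$. Inserting a vertex multiplies it by $\tau+ST$. For fixed $\eta$, the logarithms of the corresponding finite-$n$ ratios are uniformly integrable. Keeping vertices with probability $q$ gives the same local limit as keeping edges. Russo's formula for the two percolations therefore gives, for almost every $q$,
$$
\partial_qU^q_\eta=c\langle\ln(1+auv)\rangle,\qquad\partial_q(qU^q_\eta)=\langle\ln(\tau+ST)\rangle.\tag{S22}
$$
Since $U_\eta^q\ge\ln\tau$, we have $q\,\partial_qU^q_\eta\le\langle\ln(1+ST/\tau)\rangle$. It remains to bound this average uniformly in $\eta\le1$.

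Put $y=ST/\tau$ and $y_j=a_jv_jT/\tau$. Equations (S1) and (S22) give the Bethe formula
$$
U^q_\eta-\ln\tau=\Big\langle\ln(1+y)-\sum_{j\le K^{\rm out}}\ln\frac{1+y}{1+y-y_j}\Big\rangle.
$$
By concavity the integrand is nonnegative. When $K^{\rm out}\ge2$, it is at least $\ln[(1+y_1)(1+y_2)/(1+y_1+y_2)]$. The left side is at most $C$.

If $\eta t_+\le f_0/2$, restricting to the event in (S8) gives $\langle\ln(1+T/t_+)\rangle\le C$. Otherwise the same bound follows from $\langle T\rangle\le2/\eta$. By symmetry, $\langle\ln(1+t_-S)\rangle\le C$. These two averages equal $\int_{t_+}^\infty g\,dt/t$ and $\int_0^{t_-}f\,dt/t$, while Lemma 1 bounds $\int_{t_-}^{t_+}f\,dt/t$. Hence
$$
\langle\ln(1+ST)\rangle=\Big\langle\int_0^T\chi(tS)\frac{dt}t\Big\rangle\le2\int_0^\infty fg\,\frac{dt}t\le C.\qquad∎
$$

### B. Comparing the determinant with a minor

Remove each edge with a small probability $\alpha$, and let $\mathbf M_0$ be the resulting version of $\mathbf M$. We write $o_\alpha(n)$ for a quantity that, with high probability, is at most $n$ times a function of $\alpha$ vanishing as $\alpha\to0$.

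A *link* is either an edge $i\to j$ of the full graph, or a diagonal position $(i,i)$ standing for the entry $-z$. A *state* consists of deleted rows $R$, equally many deleted columns $R'$, and a set $\mathcal F$ of links in $R\times R'$ with distinct rows and distinct columns. Its *defect* is $|R|-|\mathcal F|$. Its *value* is the modulus of the minor of $\mathbf M_0$ obtained by deleting $R$ and $R'$.

**Lemma 4.** *With high probability, every state of defect zero with $|R|\le9\alpha n$ has value at most $e^{o_\alpha(n)}|\det\mathbf M|$.*

*Proof.* Since $J$ has a bounded density, the integral of $|J-\zeta|^{-1/2}$ over an event of probability $P$ is at most $C\sqrt P$, for every $\zeta\in\mathbb C$. Splitting at $|J|=|\zeta|/2$ and using Chebyshev's inequality gives $\langle|J-\zeta|^{-1/2}\rangle\le C(1+|\zeta|)^{-1/2}$. Equivalently,
$$
\langle|\zeta_0+\zeta_1J|^{-1/2}\rangle\le C\max(|\zeta_0|,|\zeta_1|)^{-1/2}.\tag{S23}
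$$

Condition on the graph and on the removed edges. The determinant is affine in each weight. For each edge of $\mathcal F$, take the coefficient of its weight. Then set to zero the weights of the other removed edges, and of the edges leaving vertices with a diagonal link. Up to a sign and a factor $z$ for each diagonal link, the result is the minor defining the value.

There are $o_\alpha(n)$ such operations, uniformly in $\mathcal F$, by uniform integrability of the degrees. Applying (S23) at each one gives
$$
\big\langle(\text{value}/|\det\mathbf M|)^{1/2}\big\rangle\le e^{o_\alpha(n)}.
$$
There are $e^{o_\alpha(n)}$ choices of $\mathcal F$. Markov's inequality and a union bound finish the proof. ∎

### C. Removing the defect

Call a stub marked if it comes from the Poisson summand. Given their total numbers, marked stubs belong to independent uniform vertices, and the matching does not depend on these vertices. Hence, with high probability, at least $\alpha_0\alpha n$ removed edges join two marked stubs, for a constant $\alpha_0>0$. We call these edges *fresh*. Their endpoints are independent and uniform given $\mathbf M_0$.

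Let $k_0=\lfloor\alpha^4n\rfloor$. By the Cauchy–Binet formula, some minor of size $n-k_0$ has modulus at least $\binom n{k_0}^{-1}$ times the product of the $n-k_0$ largest singular values of $\mathbf M_0$. Convergence of the singular value law and Lemma 3 thus give a state with $\mathcal F=\varnothing$, defect $k_0$, and
$$
2\ln(\text{value})\ge nU-o_\alpha(n).\tag{S24}
$$

A deleted row or column is *free* if it carries no link. The links form disjoint directed paths and cycles. Each free row $i_0$ ends a maximal path $i_l\to\dots\to i_0$, possibly with $l=0$. Likewise, each free column starts a maximal path. We use three moves.

1. *Closing.* If column $i_l$ is free, replace the path by diagonal links at its vertices. The defect drops by one and the value is unchanged.
2. *Extending.* Otherwise column $i_l$ is not deleted. Expand the minor along it and take the largest term. Its row $i$ differs from the deleted row $i_l$, so there is an edge $i\to i_l$. Delete this row and column, and add the edge to $\mathcal F$. The defect is unchanged, and the new value is at least the old one divided by the $\ell^1$ norm of the column. Paths starting at free columns are extended in the same way, by expanding along rows.
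3. *Joining.* Suppose that a fresh edge $i\to j$ leads from a path ending at a free row to a different path starting at a free column. Replace the part after $i$ and the part before $j$ by diagonal links, and add the edge. The defect drops by one and the value is unchanged.

We proceed in rounds $j=0,1,\dots$. At the start of round $j$, the defect is at most $d_j=16^{-j}\alpha^4n$. We stop once $d_j<1$.

In round $j$, first close and extend paths until every path with a free end has just one such end and at least $\lceil8^j\alpha^{-3}\rceil$ vertices. This takes at most $4\alpha2^{-j}n$ extensions. Then reveal $\lfloor\alpha_0\alpha2^{-j-1}n\rfloor$ new fresh edges, and join pairs of paths greedily.

Suppose that the defect still exceeds $d_{j+1}$. Then the unjoined paths of the two kinds form two sets of at least $\alpha2^{-j}n/16$ vertices, and no new edge leads from the first set to the second. A union bound over the choices of paths shows that this has probability at most
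$$
4^{d_j}\exp\big(-\alpha_0\alpha^38^{-j}n/1024\big).
$$
In every round $8^{-j}n\ge n^{1/4}$. For small fixed $\alpha$, these probabilities therefore sum to $o(1)$.

With high probability we reach defect zero after at most $8\alpha n$ extensions, so $|R|\le9\alpha n$. The extensions use distinct rows and columns, whose $\ell^1$ norms sum to $O(n)$. By concavity of the logarithm, the product of these norms is at most $e^{o_\alpha(n)}$. Thus (S24) still holds for the final state, and Lemma 4 gives
$$
\ln|\det\mathbf M|^2\ge nU-o_\alpha(n).
$$
Letting $\alpha\to0$ proves Proposition 1. ∎
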